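# Best Probability-Raising Causes in Markov Decision Processes: Nonexistence, Hardness, and a Learnable Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A strict probability-raising (SPR) cause in a Markov decision process (MDP) is a set of states, each of which makes an undesired outcome more likely when it is the first one visited. Existing methods for computing or learning a cause of maximal coverage classify single states and return the front of the causal ones. We ask whether the best cause they aim at exists. It need not: in a five-state MDP the front is not a cause and no cause is best, which contradicts published optimality theorems. We show that every finite family of sets closed under nonempty subsets is the family of causes of some MDP. Deciding whether a best cause exists is $\mathrm{P}^{\mathrm{NP}}$-complete, even with a single binary choice, and it is NP-hard to tell whether the optimal recall is $1$ or $0$. On the positive side, we give a polynomial-time algorithm and a PAC learner for causes that have recall $1$ and positive probability gaps. Relaxing either requirement makes the problem NP-hard.

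## 1 Introduction

Probabilistic model checking reports how likely an MDP is to reach an undesired state (Baier and Katoen, 2008). Probability-raising causality adds an account of where the risk arises. An SPR cause is a set of states that works as an alarm: whichever member is visited first, and whatever the policy, the undesired outcome has become more likely (Baier et al., 2022, 2024). Its coverage is the probability that an undesired path sets off the alarm.

Oura et al. (2026) study how to learn such a cause from transition samples. Their goal is a *best* cause, whose coverage is at least that of every other cause under every policy. Their algorithm classifies each state using a restart-based modification of the MDP. It then returns the *front* of the causal states, namely those reachable without passing another one. This last step goes back to Baier et al. (2022, Theorem 9), who state that the front is an SPR cause of optimal recall (worst-case coverage). Such a cause would then be computable in polynomial time (see Section 5.1 for details).

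We ask whether a best cause exists at all. A single state is tested against all visits to it, whereas a member of a set is tested only against visits that precede all other members. A policy can remember which kind of visit it is making, and behave safely after one kind and dangerously after the other. Two causal states can therefore be incompatible. In Example 1 the front is not a cause and no best cause exists. This refutes Theorem 9 of Baier et al. (2022) and the last assertion of Theorem 2 of Oura et al. (2026).

We then determine what holds instead. First, we extend the restart-based modification to sets (Proposition 1) and show that the incompatibilities between causal states can be arbitrary (Theorem 1). Second, we prove that the existence of a best cause is $\mathrm{P}^{\mathrm{NP}}$-complete (Theorem 2) and that the optimal recall is NP-hard to approximate within any factor (Theorem 3). Third, we show that among the causes with recall $1$ and positive gaps, if there are any, one is *latest*. It is computable in polynomial time (Theorem 4), which yields a learner with probably approximately correct (PAC) guarantees (Theorem 5). Finally, we work through two examples.

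## 2 Preliminaries

### 2.1 Markov Decision Processes and Probability-Raising Causality

Let $\mathcal M=(S,A,s_I,P)$ be an MDP with $n$ states. Its set $E$ of terminal states is the undesired outcome. We assume that $s_I\notin E$ and that $E$ is reachable from $s_I$. In complexity statements, probabilities are rationals written in binary.

As in the works above, policies may randomize and depend on the history. Any convex combination of the path measures $\Pr^\pi$ of finitely many policies is the path measure of a policy, which we call their *mixture*. We write

$$v(s)=\Pr\nolimits^{\min}_{s}(\Diamond E),\qquad w(s)=\Pr\nolimits^{\max}_{s}(\Diamond E),$$

and fix a memoryless deterministic policy $\sigma$ that attains $v$ at every state.

For $c\in C\subseteq S\setminus E$, let $H^C_c$ be the event $\neg C\,\mathrm U\,c$ that $c$ is the first state of $C$ to be visited. Let $\mathrm{front}(C)$ consist of those $c\in C$ for which some path from $s_I$ satisfies $H^C_c$.

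**Definition 1** (Oura et al., 2026). A nonempty set $C\subseteq S\setminus E$ is an *SPR cause*, or simply a *cause*, if each $c\in C$ satisfies:

- **(C1)** $\Pr^\pi(\Diamond E\mid H^C_c)>\Pr^\pi(\Diamond E)$ for every $\pi$ with $\Pr^\pi(H^C_c)\in(0,1)$;
- **(C2)** some $\pi$ has $\Pr^\pi(H^C_c)\in(0,1)$.

A state $c$ is *causal* if $\{c\}$ is a cause.

No cause contains $s_I$ or a state with $v=0$.

In every MDP that we construct, $E=\{e\}$ and all unlisted probability goes to a sink $f$ with a self-loop. The word "acyclic" ignores this loop. Baier et al. (2022) use $(0,1]$ in place of $(0,1)$ in Definition 1. In our constructions every initial action leads to $f$ with positive probability, so both definitions give the same causes. All our negative results therefore hold for both.

### 2.2 Problem Setting

The *coverage* of $C$ under $\pi$ is $\Pr^\pi(\Diamond C\mid\Diamond E)$, where we consider only policies with $\Pr^\pi(\Diamond E)>0$. The *recall* of $C$ is the infimum of its coverage over these policies.

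**Definition 2.** A cause is *best* if, under every policy, its coverage is at least that of every other cause. A set is *complete* if every path from $s_I$ to $E$ visits it, or equivalently if its recall is $1$.

A complete cause is best.

**Problem 1.** Given an MDP, decide whether it has a best cause, and find a cause whose recall is as large as possible.

**Example 1.** Consider the MDP with states $s_I,c_1,c_2,e,f$ and the following actions.

| State | Action | Successor: probability |
|---|---|---|
| $s_I$ | $\alpha$ | $c_1$: $1/4$ |
| $s_I$ | $\beta$ | $c_2$: $3/4$ |
| $c_2$ | exit | $e$: $1/2$ |
| $c_2$ | pass | $c_1$: $1$ |
| $c_1$ | safe | $e$: $1/2$ |
| $c_1$ | risky | $e$: $1$ |

We have $v(c_1)=v(c_2)=1/2$. Under every policy, $\Pr(\Diamond E\mid\neg\Diamond c_1)\le 3/8$ and $\Pr(\Diamond E\mid\neg\Diamond c_2)\le 1/4$. So both states are causal, and their front is $C=\{c_1,c_2\}$.

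Let $\pi$ play ($\alpha$, safe) with probability $1/5$ and ($\beta$, pass, risky) with probability $4/5$. Then

$$\Pr\nolimits^\pi(\Diamond E\mid H^C_{c_1})=\tfrac12<\tfrac58=\Pr\nolimits^\pi(\Diamond E).$$

Hence $C$ is not a cause, and the only causes are $\{c_1\}$ and $\{c_2\}$. Their coverages are $1$ and $0$ under $\alpha$, but $0$ and $1$ under ($\beta$, exit). No best cause exists.

## 3 Cause Optimization Methodology

We first give a correct test for sets of states. We use it to settle the complexity of Problem 1 and then to solve a tractable case. All proofs are in Appendix A.

### 3.1 MDP Modification for Checking Sets of States

**Definition 3 (Gap of a Member).** For $c\in C\subseteq S\setminus E$, let

$$\Delta(C,c)=v(c)-\sup_\pi\Pr\nolimits^\pi(\Diamond E\mid\neg H^C_c),$$

where $\pi$ ranges over the policies with $\Pr^\pi(H^C_c)<1$. If there is no such policy, let $\Delta(C,c)=0$. For $\tau\ge0$, a nonempty set $C$ is *$\tau$-separated* if $C=\mathrm{front}(C)$ and $\Delta(C,c)>\tau$ for all $c\in C$. *Separated* means $0$-separated.

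Intuitively, $\Delta(C,c)$ is the restart gap of Oura et al. (2026), measured in the presence of the other members.

We call a policy *$(C,c)$-low* if it follows $\sigma$ from the moment $H^C_c$ occurs.

**Lemma 1.** Let $c\in C$ and $H=H^C_c$, and let "low" mean $(C,c)$-low.

(a) $c$ satisfies (C1) if and only if $\Pr^\pi(\Diamond E)<v(c)$ for every low $\pi$ with $\Pr^\pi(H)\in(0,1)$.

(b) If $\gamma>0$ and $\Pr^\pi(\Diamond E)\le v(c)-\gamma$ for every low $\pi$, then $\Delta(C,c)\ge\gamma$.

(c) Every low $\pi$ has $\Pr^\pi(\Diamond E)\le w(s_I)-\Pr^\pi(H)\,(w(c)-v(c))$.

(d) Every separated set is a cause.

For an MDP $\mathcal N$, the restart-based modification $\mathcal N^{[s]}$ redirects every action at $s$ to the initial state (Oura et al., 2026). We apply it after adding one bit of memory.

**Definition 4 (Restart-based Modification for Sets).** The MDP $\mathcal M_C$ has states $S\times\{0,1\}$ and initial state $(s_I,0)$. The first component moves as in $\mathcal M$. The bit becomes $1$ when a transition is taken from a state of $C$, and then stays $1$. We write $\mathcal M^{[C,c]}=(\mathcal M_C)^{[(c,0)]}$.

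**Proposition 1 (Checking a Set).** A nonempty set $C\subseteq S\setminus E$ is a cause if and only if $(c,0)$ is causal in $\mathcal M_C$ for every $c\in C$. If some policy has $\Pr^\pi(H^C_c)<1$, then

$$\Delta(C,c)=v(c)-\Pr\nolimits^{\max}_{\mathcal M^{[C,c]}}(\Diamond E).\tag{1}$$

Causes can be recognized, and gaps computed, in polynomial time.

The next lemma says that a member benefits when fewer paths to it are intercepted.

**Lemma 2 (Monotonicity).** If $c\in C\cap D$, $H^C_c\subseteq H^D_c$ and $\Delta(C,c)>0$, then $\Delta(D,c)\ge\Delta(C,c)$.

The front of the causal states retains a weaker guarantee.

**Proposition 2.** If every state of $C$ is causal, then $\Pr^\pi(\Diamond E\mid\Diamond C)>\Pr^\pi(\Diamond E)$ whenever $\Pr^\pi(\Diamond C)\in(0,1)$.

Thus the front raises the probability on average over its members. What can fail is the guarantee for each member, which is what distinguishes strict causes from global ones.

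### 3.2 Structure and Complexity of Best Causes

**Theorem 1 (Families of Causes).**

1. In every MDP, the separated causes are closed under taking nonempty subsets.
2. Conversely, let $\mathcal F$ be a family of nonempty subsets of a finite set $V$ that contains all singletons and is closed under taking nonempty subsets. There is an acyclic MDP with $|V|+4$ states whose causes are exactly the members of $\mathcal F$, all of them separated.
3. If $\mathcal F$ consists of the nonempty independent sets of a graph, such an MDP can be built from the graph in polynomial time. In it, one state has two actions and no other state has more than one.

Intuitively, each member of a cause needs a quota of probability of being visited first, and the other members take that probability away.

**Theorem 2 (Existence of a Best Cause).** Deciding whether an MDP has a best cause is $\mathrm{P}^{\mathrm{NP}}$-complete. Hardness holds for acyclic MDPs in which one state has two actions and no other state has more than one.

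**Theorem 3 (Inapproximability).** It is NP-hard to distinguish MDPs in which every cause has recall $0$ from

1. MDPs that have a complete cause;
2. MDPs that have an $(\varepsilon/400)$-separated cause of recall at least $1-\varepsilon$, for any fixed rational $\varepsilon\in(0,1)$.

Each statement holds for acyclic MDPs of depth at most five whose probabilities come from a fixed finite set.

**Remark 1 (Consequences).** The proof reads a satisfying assignment off any cause of positive recall. A learner can be run on simulated samples, so unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner finds a cause of positive recall in the MDPs of part 2. This holds although their depth and the gaps of the promised cause are constant.

The theorem also applies to the f-score, the worst-case harmonic mean of the coverage and $\Pr^\pi(\Diamond E\mid\Diamond C)$. All members of the complete cause in the proof have $v\ge1/4$, so its f-score is at least $2/5$, whereas recall $0$ forces f-score $0$. The f-score threshold problem, listed in $\mathrm{NP}\cap\mathrm{coNP}$ by Baier et al. (2024, Table 1), is therefore NP-hard.

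### 3.3 Probably Approximately Correct Learning of Complete Causes

Theorem 3 does not cover causes that are both complete and separated. Lemma 2 suggests looking for them as close to $E$ as possible. Algorithm 1 starts at the predecessors of $E$ and retreats only when forced. Let $\mathrm{Up}(C)$ be the set of states reachable from $s_I$ by a path that contains no state of $C$.

> **Algorithm 1: Latest Complete Cause**
>
> **Input:** an MDP $\mathcal M$ and a rational $\tau\ge0$.
>
> 1. Set $B\gets E$.
> 2. If $s_I\in B$, return *none*.
> 3. Set $D\gets\{s\notin B : s\text{ has a transition into }B\}$ and $C\gets\mathrm{front}(D)$.
> 4. If $\Delta(C,c)>\tau$ for all $c\in C$, return $C$.
> 5. Add to $B$ every $c\in C$ with $\Delta(C,c)\le\tau$, and go to Line 2.

**Theorem 4 (Correctness).** Algorithm 1 runs in polynomial time. If a complete $\tau$-separated cause exists, it returns the unique such cause $C$ with $\mathrm{Up}(K)\subseteq\mathrm{Up}(C)$ for all such causes $K$. Otherwise it returns *none*.

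Now let $\mathcal M$ be unknown in the sense of Oura et al. (2026): the successors of each state-action pair are known, and each pair can be sampled. Let $\mathrm{Tr}$ be the set of transitions. Their least probability $p_{\min}$ need not be known. Given $\tau,\delta\in(0,1)$, put

$$\epsilon=\frac{\tau}{20n},\qquad L=\Big\lceil\frac{18}{\epsilon^2}\ln\frac{6|\mathrm{Tr}|}{\delta}\Big\rceil .$$

For each pair, the learner increases the sample size through $1,2,4,\dots$ until every successor has appeared at least $L$ times. It then runs Algorithm 1 on the empirical MDP with threshold $\tau/2$.

**Theorem 5 (PAC Guarantee).** The learner halts almost surely. With probability at least $1-\delta$, all of the following hold:

1. Any set it returns is a complete cause of $\mathcal M$, and hence a best cause.
2. It returns a set if $\mathcal M$ has a complete $\tau$-separated cause.
3. It samples each pair at most $4L/p_{\min}=O\big(\frac{n^2}{p_{\min}\tau^2}\ln\frac{6|\mathrm{Tr}|}{\delta}\big)$ times.

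## 4 Examples

### 4.1 Failure of the Front with One Choice

Let $s_I$ move to $c_1$ with probability $1/10$ and to $c_2$ with probability $3/5$. Let $c_2$ move to $c_1$, and let $c_1$ be as in Example 1.

The low policies for $\{c_1\}$ and $\{c_2\}$ reach $e$ with probability at most $7/20$ and $2/5$, respectively. Both states are therefore causal, and both lie in the front. Now play risky exactly when $c_2$ has been visited. This policy reaches $e$ with probability $13/20$, but only with probability $1/2$ given that $c_1$ comes first. One binary choice and a deterministic policy with one bit of memory thus suffice to refute the front.

### 4.2 A Run of Algorithm 1

Add to Example 1 two states $c_3$ and $c_4$ that move to $e$ with probabilities $1$ and $1/4$. Let exit and risky lead to $c_3$ in place of $e$. Let safe lead to $c_3$ with probability $1/3$ and to $c_4$ with probability $2/3$. The front of the causal states is still $\{c_1,c_2\}$, and it is still not a cause.

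With $\tau=0$, Algorithm 1 first tries $\{c_3,c_4\}$, whose gaps are $5/6$ and $-1/2$. It discards $c_4$ and tries $\{c_1,c_3\}$, whose gaps are $1/8$ and $1/4$. It returns this set, which is a best cause.

## 5 Related Works

### 5.1 Probability-Raising Causality

Baier et al. (2022, 2024) introduced strict and global causes in MDPs, their quality measures, and the front. They proved that optimizing global causes is NP-hard, and classified recall optimization for strict causes as polynomial. Oura and Ito (2025) use the front for uncertain parametric MDPs, with the optimality notion of Definition 2.

Lemma 3 of Baier et al. (2022) fixes all members of a set at their minimal reachability probabilities simultaneously. Its strict half fails in Example 1, where this operation turns $\{c_1,c_2\}$ into a cause. Their conclusion that strict causes can be recognized in polynomial time remains true by Proposition 1, and the tests for single states are unaffected. They also observed that refuting a single state can require memory.

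Completeness was required of path-based causes in Markov chains by Baier et al. (2021). For a different notion, in which causes are partial policies, the smallest-cause problem is NP-complete (arXiv:2612.16628).

### 5.2 Transformations and Proof Techniques

Restarts and mode bits for conditional probabilities are due to Baier et al. (2014), and Češka et al. (2026) give a recent alternative. Definition 4 applies the variant of Oura et al. (2026) to a standard product. Theorem 2 uses a complete problem of Krentel (1988) and a consistency graph in the style of Feige et al. (1996). Algorithm 1 follows the pattern of unit propagation for Horn formulas (Dowling and Gallier, 1984).

### 5.3 Learning-based Verification

Ashok et al. (2019) give PAC bounds for reachability in unknown MDPs. Our learner instead controls relative errors of the transition probabilities, as in Solan (2003) and Bazille et al. (2020). That estimate is standard. The new ingredient in Theorem 5 is Algorithm 1.

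## 6 Conclusion

A best SPR cause need not exist, deciding whether it does is $\mathrm{P}^{\mathrm{NP}}$-complete, and the optimal recall cannot be efficiently approximated unless $\mathrm P=\mathrm{NP}$. Complete separated causes can be computed and learned efficiently by searching backwards from the effect. We ran no experiments and have not determined whether the front fails on the benchmarks of Oura et al. (2026). Future work includes lower bounds for the sample size in Theorem 5 and conditions on the transition graph under which the front is always a cause.

## Appendix A: Proofs of Theorems and Propositions

### A.1 Checking Sets

**Proof of Lemma 1.** For $\Pr^\pi(H)\in(0,1)$, the inequality in (C1) is equivalent to $\Pr^\pi(\Diamond E\mid H)>\Pr^\pi(\Diamond E\mid\neg H)$. Making $\pi$ low changes neither $\Pr^\pi(H)$ nor the right side, and it lowers the left side to $v(c)$. This proves (a).

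A low policy satisfies

$$v(c)-\Pr\nolimits^\pi(\Diamond E)=\Pr\nolimits^\pi(\neg H)\,\big(v(c)-\Pr\nolimits^\pi(\Diamond E\mid\neg H)\big),\tag{2}$$

where the right side is read as $0$ if $\Pr^\pi(\neg H)=0$. This proves (b).

For (c), switch to a maximizing policy once $H$ occurs. This adds $\Pr^\pi(H)(w(c)-v(c))$ to $\Pr^\pi(\Diamond E)$, and the result is at most $w(s_I)$.

For (d), (C1) follows from (a) and (2). Some policy has $\Pr^\pi(H)>0$ because $c\in\mathrm{front}(C)$, and some has $\Pr^\pi(H)<1$ because $\Delta(C,c)\ne0$. Their mixture gives (C2). ∎

**Proof of Proposition 1.** The bit is a function of the history, so $\mathcal M$ and $\mathcal M_C$ have the same policies. The event $H^C_c$ becomes $\Diamond(c,0)$, which proves the first claim. Also $v((c,0))=v(c)$.

We use Lemma 1 and Proposition 1 of Oura et al. (2026). For a nonterminal state $s$ of an MDP $\mathcal N$, put $x=\Pr^{\max}_{\mathcal N^{[s]}}(\Diamond E)$. These results state the following.

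- If $\Pr^\pi(\neg\Diamond s)>0$, some policy of $\mathcal N^{[s]}$ reaches $E$ with probability $\Pr^\pi(\Diamond E\mid\neg\Diamond s)$. If $\pi$ is memoryless, $\pi$ itself does.
- Suppose some policy has $\Pr^\pi(\Diamond s)\in(0,1)$. Then $s$ is causal if and only if either $v(s)>x$, or $v(s)=x$ and $s$ is unreachable in $\mathcal N^{[s]}$ by actions that attain the maximum in the Bellman equation.

Take $\mathcal N=\mathcal M_C$ and $s=(c,0)$. An optimal memoryless policy of $\mathcal N^{[s]}$ either avoids $s$ with positive probability or has value $0$, so the first result gives (1). By mixing, the hypothesis of the second is equivalent to $\Pr^{\max}(\Diamond s)>0$ and $\Pr^{\min}(\Diamond s)<1$. All these conditions can be checked by linear programming and graph search. ∎

**Proof of Lemma 2.** Both $H^C_c$ and $H^D_c$ can only occur at the first visit to $c$. Making a policy $(D,c)$-low therefore changes neither their probabilities nor $\Pr^\pi(\Diamond E\wedge\neg H^D_c)$, and the policy is then $(C,c)$-low as well. Applying (2) to both events gives

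$$\Pr\nolimits^\pi(\neg H^D_c)\big(v(c)-\Pr\nolimits^\pi(\Diamond E\mid\neg H^D_c)\big)=v(c)-\Pr\nolimits^\pi(\Diamond E)\ge\Pr\nolimits^\pi(\neg H^C_c)\,\Delta(C,c).$$

The right side is positive for some $\pi$, so some $\pi$ has $\Pr^\pi(\neg H^D_c)>0$. For every such $\pi$, divide by this probability and use $\Pr^\pi(\neg H^C_c)\ge\Pr^\pi(\neg H^D_c)$. ∎

**Proof of Proposition 2.** Let $\pi'$ follow $\pi$ until $C$ is reached, and $\sigma$ afterwards. If $\Pr^\pi(H^C_c)>0$, then $\Pr^{\pi'}(\Diamond c)\in(0,1)$, so $v(c)=\Pr^{\pi'}(\Diamond E\mid\Diamond c)>\Pr^{\pi'}(\Diamond E)$. Averaging over $c$ gives $\Pr^{\pi'}(\Diamond E\mid\Diamond C)>\Pr^{\pi'}(\Diamond E)$. Hence

$$\Pr\nolimits^\pi(\Diamond E\mid\Diamond C)\ge\Pr\nolimits^{\pi'}(\Diamond E\mid\Diamond C)>\Pr\nolimits^{\pi'}(\Diamond E\mid\neg\Diamond C)=\Pr\nolimits^\pi(\Diamond E\mid\neg\Diamond C),$$

which is equivalent to the claim. ∎

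### A.2 Families of Causes

We start with a construction that imposes a quota on each state of $V=\{1,\dots,m\}$. Its data are:

- a nonnegative, strictly upper triangular matrix $Q$ whose row sums are at most some $q>0$;
- for each initial action $\alpha$, a positive vector $a^\alpha\in\mathbb R^V$ with sum at most $1/4$;
- numbers $d_j\in[q,1/8]$ and quotas $\theta_j\in[0,1/2]$.

Put $v_j=1/2-\theta_jd_j$ and $w_j=v_j+d_j$. The states are $V\cup\{s_I,z,e,f\}$, and they move as follows.

- Under $\alpha$, the state $s_I$ moves to $j$ with probability $a^\alpha_j$, and to $e$ with probability $1/2-\sum_ja^\alpha_jw_j$.
- A state $j$ moves to $k$ with probability $Q_{jk}$, to $e$ with probability $v_j-\sum_kQ_{jk}v_k$, and to $z$ with probability $d_j-\sum_kQ_{jk}d_k$.
- The state $z$ has two actions, leading surely to $e$ and to $f$.

Since $7/16\le v_j\le w_j\le5/8$ and $q\le d_j\le 1/8$, the listed probabilities out of $s_I$ and $j$ are nonnegative and sum to at most $3/4$. Let $h^\alpha_j(C)$ be the probability of $H^C_j$ after $\alpha$. It does not depend on the choice at $z$.

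**Lemma 3.** The causes of this MDP are exactly the nonempty sets $C\subseteq V$ such that $h^\alpha_j(C)>\theta_j$ for all $j\in C$ and all $\alpha$. They are all separated.

*Proof.* Since $v(z)=v(f)=0$, causes lie in $V$. By backward induction, from $j$ the probability of reaching $e$ without $z$ is $v_j$, and that of reaching $z$ is $d_j$. So $v(j)=v_j$. If $z$ always moves to $e$, every initial action reaches $e$ with probability $1/2$.

A $(C,j)$-low policy must move from $z$ to $f$ on the paths in $H^C_j$, and is free on all others. After $\alpha$, its largest possible probability of reaching $e$ is therefore

$$\tfrac12-h^\alpha_j(C)\,d_j=v_j-\big(h^\alpha_j(C)-\theta_j\big)d_j .$$

As $0<h^\alpha_j(C)<1$, Lemma 1 gives the claim. ∎

**Proof of Theorem 1.** *Part 1.* If $c\in D\subseteq C$, then $H^C_c\subseteq H^D_c$. So $c$ remains in the front, and Lemma 2 applies.

*Part 3.* Use one initial action, with any positive vector $a$ of sum at most $1/4$, and any $d_j\in(0,1/8]$. Let $k_j$ be the number of neighbors of $j$ that are smaller than $j$. Put

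$$\eta=\frac{a_{\min}^2d_{\min}}{m^2},\qquad q=\frac{a_{\min}d_{\min}}m,\qquad\theta_j=a_j+\big(k_j-\tfrac12\big)\eta .$$

Let $Q_{ij}=\eta/a_i$ for each edge with $i<j$, and $Q_{ij}=0$ otherwise. The row sums are at most $m\eta/a_{\min}=q\le d_{\min}$, and $0\le\theta_j\le2a_j\le1/2$.

Each path $s_I\,i\,j$ along an edge has probability $\eta$. The paths with at least two steps inside $V$ have total probability at most $q^2\le\eta/8$. Let $j\in C$. If no smaller neighbor of $j$ is in $C$, then $h_j(C)\ge a_j+k_j\eta>\theta_j$. Otherwise $h_j(C)\le a_j+(k_j-1)\eta+\eta/8<\theta_j$. By Lemma 3, the causes are the nonempty independent sets.

*Part 2.* If $\mathcal F$ contains $V$, use the edgeless graph. Otherwise put $b=1/(4m)$, $\eta=1/(8m^2)$, $q=m\eta$, $d_j=1/8$ and $\theta_j=b\eta$, and let $Q_{ij}=\eta$ for all $i<j$.

Use one initial action for each minimal nonempty set $N\notin\mathcal F$. With $k=\max N$, let

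$$a^N_i=b\ \ (i\in N\setminus\{k\}),\qquad a^N_k=b\eta/2,\qquad a^N_i=2b\eta\ \ (i\notin N).$$

Under this action, every state other than $k$ meets its quota in the first step. Let $k\in C$. If some $i\in N\setminus\{k\}$ is outside $C$, then $h^N_k(C)\ge3b\eta/2>\theta_k$. If $N\subseteq C$, then

$$h^N_k(C)\le b\eta/2+2mb\eta\cdot q=3b\eta/4<\theta_k .$$

So a nonempty $C\subseteq V$ is a cause exactly when it contains no such $N$, that is, when $C\in\mathcal F$. ∎

### A.3 Existence of a Best Cause

**Proof of Theorem 2.** Write $\mu^\pi(C)=\Pr^\pi(\Diamond C\wedge\Diamond E)$. A cause is best if and only if it maximizes $\mu^\pi$ among causes for every $\pi$.

*Membership.* Let $\nu_T$ choose actions uniformly for $T$ steps and then follow $\sigma$. Put

$$\Phi(C)=\sum_{T\ge0}2^{-T-1}\mu^{\nu_T}(C).$$

Consider the Markov chain that switches to $\sigma$ with probability $1/2$ before each step and records whether $C$ has been visited. It has $O(n)$ states, and $\Phi(C)$ is a reachability probability in it. So $\Phi(C)$ is a rational computable in polynomial time.

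We claim that if a best cause $C^*$ exists, then every cause $C$ that maximizes $\Phi$ is best. The difference $\mu^\pi(C^*)-\mu^\pi(C)$ is nonnegative for all $\pi$, so it vanishes for each $\nu_T$. Now $\nu_T$ is a mixture, with positive weights, of all the finitely many deterministic policies that follow $\sigma$ after step $T$. The difference therefore vanishes for each of them, and hence for all their mixtures.

Given any $\pi$, one such mixture is the policy $\pi_T$ that follows $\pi$ for $T$ steps and then $\sigma$. Since $\sigma$ is minimizing, every set $X$ satisfies

$$|\mu^{\pi_T}(X)-\mu^\pi(X)|\le\Pr\nolimits^\pi(E\text{ is first reached after step }T).$$

The right side tends to $0$, so the difference vanishes for $\pi$. This proves the claim.

By Proposition 1, binary search and prefix search with an NP oracle find a cause $C$ that maximizes $\Phi$, or show that there is no cause. One more query asks whether some cause $D$ has $\sup_\pi(\mu^\pi(D)-\mu^\pi(C))>0$. A best cause exists if and only if the answer is no.

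This query is in NP. The supremum is an optimal expected terminal payoff in the product of $\mathcal M$ with two bits that record visits to $C$ and $D$. It is computable by linear programming after collapsing the maximal end components and giving each an exit of payoff $0$ (de Alfaro, 1997).

*Hardness.* It is $\mathrm P^{\mathrm{NP}}$-complete to decide whether a Boolean formula $\varphi(x_1,\dots,x_\ell)$ is satisfiable and has $x_\ell=1$ in its lexicographically greatest satisfying assignment (Krentel, 1988). Adding the all-zero assignment as a solution does not change the answer, so assume that $\varphi$ is satisfiable.

View $\varphi$ as a circuit of fan-in at most two, and build a graph $G_0$ with one group of vertices for each input and each gate. The group of an input consists of its two values. The group of a gate consists of the correct assignments to its input and output wires, with output $1$ in the case of the final gate. Two vertices are adjacent if they give some wire different values. Each group is a clique, and the independent sets that meet all groups correspond bijectively to satisfying assignments.

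Give each vertex $j$ the weight $\omega_j=2^\ell$, and add $2^{\ell-i}$ for the vertex "$x_i=1$". The additions total less than $2^\ell$. So $G_0$ has a unique maximum-weight independent set $I$, and it encodes the greatest satisfying assignment. Let $y_0$ be the vertex "$x_\ell=1$". Add two vertices $y_1,y_2$ that form a triangle with $y_0$.

Put $u_j=64\omega_j$ on $G_0$, $u_{y_1}=32$, $u_{y_2}=34$ and $U=\sum_ju_j$. Apply the construction for Theorem 1(3) with

$$a_j=\frac{u_j}{4U},\qquad d_{y_1}=\frac18,\qquad d_j=\frac1{8U}\ \ (j\ne y_1).$$

Let $r_j\in[v_j,w_j]$ be the probability under $\pi$ of reaching $e$, given that the first step goes to $j$. Then $|r_j-1/2|\le1/(8U)$ for $j\ne y_1$. Also $\mu^\pi(C)$ exceeds $\sum_{j\in C}a_jr_j$ by at most the probability of a step inside $V$, which is at most $q/4\le1/(32U)$. Hence

$$4U\mu^\pi(C)=32\,\omega(C\cap G_0)+32\,r_{y_1}\mathbf 1[y_1\in C]+17\cdot\mathbf 1[y_2\in C]+\xi,\qquad|\xi|\le\tfrac14 .$$

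The weights $\omega_j$ are integers, $32r_{y_1}\le20$, and no cause contains both $y_1$ and $y_2$. So for every $\pi$, each cause that maximizes $\mu^\pi$ has $C\cap G_0=I$.

If $y_0\in I$, the only such cause is $I$, which is therefore best.

If $y_0\notin I$, both $I\cup\{y_1\}$ and $I\cup\{y_2\}$ are causes. When $z$ always moves to $f$, we have $32r_{y_1}=32v_{y_1}\le16$, so $I\cup\{y_2\}$ is the unique maximizer. When $z$ always moves to $e$, we have $32r_{y_1}=32w_{y_1}\ge18$, so $I\cup\{y_1\}$ is the unique maximizer. Hence no best cause exists. ∎

### A.4 Inapproximability

**Proof of Theorem 3.** Take a 3-CNF formula and a rational $\kappa\in(0,1/16]$. The MDP has states $s_I,e,f,g,r,t$ and an *occurrence* $(i,k)$ for the $k$-th literal of each clause $i$. Write $(i,4)=r$. In the table, $x$ ranges over $g$, $t$ and all states $(i,1)$, and $(o,o')$ ranges over the pairs of occurrences of complementary literals.

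| State | Action | Successors: probabilities |
|---|---|---|
| $t$ | | $e$: $1$ |
| $r$ | | $e$: $1/3$ |
| $g$ | safe | $e$: $1/4$ |
| $g$ | risky | $e$: $1$ |
| $(i,k)$ | skip | $(i,k+1)$: $1$ |
| $(i,k)$ | try | $(i,k+1)$: $1/2$; $\ g$: $4/9$; $\ t$: $1/18$ |
| $s_I$ | probe$(x)$ | $x$: $1/8$ |
| $s_I$ | sweep$(i)$ | $(i,1)$: $1/11$; $\ g$: $1/4$ |
| $s_I$ | test$(o,o')$ | $o$: $\kappa$; $\ o'$: $\kappa$; $\ t$: $\frac14-\kappa\big(w(o)+w(o')-\frac1{24}\big)$ |

Every occurrence has $v=1/3$. For $k=1,2,3,4$, the values $w(i,k)$ are $11/12$, $5/6$, $2/3$ and $1/3$, attained by try and risky. The maximal probability of reaching $e$ is at most $1/8$ after a probe, exactly $1/3$ after a sweep, and exactly $1/4+\kappa/24$ after a test. So $w(s_I)=1/3$.

**Claim.** Let $g\in C$ and $s_I\notin C$. If $C$ contains two complementary occurrences, it is not a cause. Otherwise every $(C,g)$-low policy has $\Pr(\Diamond E)\le1/4-\kappa/24$.

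Suppose that $o,o'\in C$ are complementary. Playing test$(o,o')$ and then try and risky gives $\Pr(H^C_g)=0$ and $\Pr(\Diamond E)>1/4$. Mix in the policy (probe$(g)$, safe) with a small positive weight. The mixture has $\Pr(H^C_g)\in(0,1)$ and $\Pr(\Diamond E\mid H^C_g)=1/4<\Pr(\Diamond E)$, which violates (C1).

Otherwise, consider a $(C,g)$-low policy. It obtains at most $1/8$ from a probe and at most $1/12+1/16$ from a sweep. In any test, one of the two occurrences, say $o=(i,k)$, is outside $C$. From $o$, skip yields at most $w(i,k+1)$, and try yields at most $w(i,k+1)/2+1/6\le w(i,k+1)$. Since $w(i,k+1)\le w(o)-1/12$, the test yields at most $1/4+\kappa/24-\kappa/12$. This proves the Claim.

*Part 1.* Fix $\kappa=1/16$. Suppose that a cause $C$ has positive recall. The action probe$(g)$ forces $g\in C$. Suppose that $C$ contains no occurrence of clause $i$. Then probe$(i,1)$ followed by skip forces $r\in C$. But sweep$(i)$ followed by try and risky gives $\Pr(H^C_r)=1/88$ and $\Pr(\Diamond E)=1/3=\Pr(\Diamond E\mid H^C_r)$, which violates (C1).

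So $C$ meets every clause, and by the Claim it contains no complementary pair. Its occurrences give a satisfying assignment.

Conversely, given a satisfying assignment, let $C_0$ consist of $g$, $t$ and one true occurrence from each clause. Put $C=\mathrm{front}(C_0\cup\{r\})$. This set is complete, because the predecessors of $e$ are $g$, $r$ and $t$. The probes show that $C_0\subseteq C$. Condition (C2) holds because each member can be visited first and each initial action can lead directly to $f$. We check (C1) using Lemma 1(a).

- For $g$, apply the Claim.
- For $t$, we have $v(t)=1>w(s_I)$.
- For an occurrence $o$, we have $v(o)=w(s_I)<w(o)$, so Lemma 1(c) applies.
- Suppose $r\in C$. A path that starts with sweep$(i)$ and reaches $r$ visits all of clause $i$, so it is not in $H^C_r$. A policy with $\Pr(H^C_r)>0$ thus starts with a probe or a test with positive probability, and has $\Pr(\Diamond E)<1/3=v(r)$.

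Hence $C$ is a complete cause.

*Part 2.* Fix $\kappa=\varepsilon/16$. Delete the sweeps and the state $r$. Send one third of each former transition into $r$ to $e$, and the rest to $f$. Now $w(s_I)\le1/4+\kappa/24$, and $v$ and $w$ are unchanged at all other states. The Claim holds with the same proof, reading $w(i,4)$ as $1/3$.

The probes force a cause of positive recall to contain $g$ and to meet every clause. By the Claim, it again gives a satisfying assignment.

Conversely, take $C_0$ as above. Its members other than $g$ have $v\ge1/3\ge w(s_I)+\kappa/24$. By the Claim and Lemma 1(b), all its gaps are at least $\kappa/24>\varepsilon/400$. A path to $e$ that avoids $C_0$ must start with a test and move to an occurrence. Given any test, this has probability at most $2\kappa$, while $e$ is reached with probability at least $1/4-2\kappa\ge1/8$. So the recall of $C_0$ is at least $1-16\kappa=1-\varepsilon$. ∎

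### A.5 Computing and Learning Complete Causes

**Proof of Theorem 4.** Each round that does not return enlarges $B$. So at most $n^2$ gaps are computed, each in polynomial time by Proposition 1.

In Line 3 we have $s_I\notin B$ and $E\subseteq B$. Every path to $E$ therefore visits $D$, and its first state in $D$ lies in $C$. Thus $C$ is nonempty and complete, and $C=\mathrm{front}(C)$. By Lemma 1(d), any returned set is a complete $\tau$-separated cause.

Let $K$ be any complete $\tau$-separated cause. We show by induction that

$$B\cap\big(\mathrm{Up}(K)\cup K\big)=\emptyset.\tag{3}$$

This holds initially because $K$ is complete. Assume it at the start of a round. All successors of states in $\mathrm{Up}(K)$ lie in $\mathrm{Up}(K)\cup K$, so $\mathrm{Up}(K)$ is disjoint from $D$. A path that avoids $K$ therefore avoids $C$, which gives

$$\mathrm{Up}(K)\subseteq\mathrm{Up}(C).\tag{4}$$

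Let $c$ be added in Line 5. Since $c\in D$, it is not in $\mathrm{Up}(K)$. If $c$ were in $K$, then (4) would give $H^K_c\subseteq H^C_c$. Lemma 2 would then give $\Delta(C,c)\ge\Delta(K,c)>\tau$, contrary to Line 5. So (3) is preserved.

Since $s_I\in\mathrm{Up}(K)$, the algorithm cannot return *none*, and its output satisfies (4). Uniqueness holds because every cause $K$ is the set of successors of $\mathrm{Up}(K)$ that lie outside $\mathrm{Up}(K)$. ∎

**Proof of Theorem 5.** Every successor has positive probability, so sampling halts almost surely. The empirical MDP has the same transitions as $\mathcal M$.

Put $\lambda=\epsilon^2L/18$, so that $e^{-\lambda}\le\delta/(6|\mathrm{Tr}|)$. Fix a transition of probability $p$. Let $X_N$ count it among the first $N$ samples of its pair, where $N$ ranges over powers of two. The standard Chernoff bounds give the following.

- We have $\Pr(|X_N-Np|>\epsilon Np)\le2e^{-\epsilon^2Np/3}$. Over all $N$ with $Np\ge L/6$, these bounds sum to at most $4e^{-\lambda}$.
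- The probability that $X_N\ge L$ for some $N$ with $Np<L/6$ is at most $2^{-L}\le e^{-\lambda}$. It suffices to consider the largest such $N$.
- For the first $N\ge2L/p_{\min}$, we have $\Pr(X_N<L)\le e^{-L/4}\le e^{-\lambda}$.

With probability at least $1-\delta$, none of these events occurs for any transition. Then statement 3 holds, and each empirical probability lies between $1-\epsilon$ and $1+\epsilon$ times the true one.

We next use the forest formula (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3). Suppose that a set $W$ is reachable from every state of a finite Markov chain. The probability of first entering $W$ at a given state is then a ratio of two sums over forests. Each term is a product of one transition probability for each state outside $W$.

Apply this under any memoryless deterministic policy of $\mathcal M$ or $\mathcal M^{[C,c]}$, with $W$ consisting of the terminal states and the states that cannot reach them. There are at most $2n$ states. So the true and empirical probabilities of reaching $E$ differ by a factor of at most

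$$\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{2n}\le e^{0.21\tau}<1+\frac\tau4 .$$

Such policies attain the minimal and maximal reachability probabilities, so each term in (1) changes by less than $\tau/4$. Whether (1) applies depends only on the transition graph, as do fronts and completeness. Hence all gaps change by less than $\tau/2$, simultaneously for all sets.

A complete $(\tau/2)$-separated cause of the empirical MDP is therefore a complete separated cause of $\mathcal M$. A complete $\tau$-separated cause of $\mathcal M$ is complete and $(\tau/2)$-separated in the empirical MDP. Theorem 4 now gives statements 1 and 2. ∎
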